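\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{O(\lambda^{-\infty})}
\DeclareMathOperator{\re}{Re}

\title{Complete damping of closed inhomogeneous media by a bounded load\\ in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on a smooth closed Riemannian manifold of dimension two or three. The load is bounded pointwise and acts in an open set satisfying the geometric control condition. We prove that every state of H\"older class $C^{1+s}\times C^s$ admits complete damping if $s>0$ in dimension two, and if $s>1/4$ in dimension three. Neither exponent can be lowered in the class of all smooth metrics. Indeed, an arbitrarily weak inhomogeneity inside a small ball of the flat three-dimensional torus produces states that belong to these classes for all $s<1/4$ and cannot be damped in any time by a bounded load acting outside the ball. The proof rests on a square function inequality in $L_{2/3}$, which we derive from decoupling and the Kakeya theorems of C\'ordoba and of Wang and Zahl.

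\medskip\noindent
\textsc{Keywords}: bounded control, reachable sets, wave equation, decoupling, Kakeya problem

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B07, 35L05, 42B37.
\end{abstract}

\section{Introduction}

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\in\{2,3\}$, and let $\omega\subset M$ be open. The subject of this paper is the control system
\begin{equation}\label{system}
 h_{tt}-\Delta h=u(x,t),\qquad |u|\le1,\qquad u=0\ \text{ outside }\omega .
\end{equation}
It describes a closed inhomogeneous membrane or acoustic medium. We ask which states $(h,h_t)$ admit \emph{complete damping}, that is, can be brought to $(0,0)$ in finite time. We impose the usual \emph{geometric control condition in time $T_0$}: every unit speed geodesic visits $\omega$ at some instant $t\in(0,T_0)$.

It is convenient to put $P=\sqrt{-\Delta}$ and to describe a state by the pair
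\[
 F=h_t-iPh,\qquad f=\int_M h .
\]
Here $F$ is a complex function with real mean, and \eqref{system} becomes
\begin{equation}\label{system2}
 \dot F=-iPF+u,\qquad \dot f=\int_M F .
\end{equation}
For $0<s<1$, the inclusion $(h,h_t)\in C^{1+s}\times C^s$ is equivalent to $F\in C^s$. Let $D(T)$ be the set reachable from zero in time $T$. By time reversal, $(h,h_t)$ can be damped in time $T$ exactly when $(h,-h_t)$ belongs to $D(T)$.

\subsection{General strategy}

For a homogeneous closed string loaded at one point, Fedorov and Ovseevich \cite{FO} showed that the even states admitting complete damping are those with bounded slope and velocity. Lokutsievskiy and Ovseevich \cite{LO} built an asymptotic theory of the minimal time on this class, and asked whether such results extend to more general systems. Their starting point is that the support function of $D(T)$ is the $L_1$-norm of a free wave observed at the load. A free wave on a string is just translated, so this norm controls the $L_1$-norm of its data.

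In higher dimensions the formula for the support function survives, but waves focus, and already the class of states becomes a problem. Bounded controls for sufficiently smooth states were constructed by Chernous'ko \cite{Ch} and by Romanov and Shamaev \cite{RS1,RS2}. Under the geometric control condition, the Hilbert space theory \cite{BLR,DL} gives bounded controls for $F\in H^m$, $m>d/2$. In the H\"older scale, the fixed time estimates of Seeger, Sogge and Stein \cite{SSS} lead to the condition $s>(d-1)/2$, that is, $s>1/2$ for $d=2$ and $s>1$ for $d=3$. We know of no better result in the literature for general metrics.

To improve on this, one has to bound the space-time $L_1$-norm of a wave \emph{from below}. Local smoothing theorems \cite{MSS,BHS,GWZ,OAI} give upper bounds in $L_p$ for $2<p<\infty$, so duality does not reach $L_1$. There are two ways for a wave to have a small $L_1$-norm. Its packets may cancel each other on most of their length, or the rays carrying them may crowd into a small set. We show that cancellation costs only an arbitrarily small power of the frequency. For this purpose we prove a decoupling inequality in the reverse direction, with an exponent below one, and iterate it over many close scales. Each step sees only straight rays, so the Euclidean Kakeya theorem applies. It applies even though its analogue for geodesics is false, as Minicozzi and Sogge \cite{MS} discovered. The crowding of geodesics is paid for once, at the end. It costs nothing for $d=2$ and a quarter of a derivative for $d=3$.

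\subsection{Outline}

The paper has two main results. Theorem~\ref{thm:damping} says that, for $d\in\{2,3\}$ and under the geometric control condition, all states in $C^{1+s}\times C^s$ admit complete damping if
\[
 s>\frac{d-2}{4}.
\]
Theorem~\ref{thm:sharp} shows that for $d=3$ the exponent $1/4$ cannot be lowered, even for metrics arbitrarily close to a flat one. For $d=2$, negative exponents are excluded because reachable states have finite energy. We do not decide the endpoint $s=(d-2)/4$, nor do we find the threshold of each individual three-dimensional metric.

The argument proceeds in the following order.
\begin{enumerate}
\item Section~\ref{sec:support} gives the support function of $D(T)$.
\item Section~\ref{sec:tubes} puts the Kakeya and decoupling theorems in the form we need.
\item Section~\ref{sec:square} derives from them the square function inequality in $L_{2/3}$.
\item Section~\ref{sec:planks} estimates the crowding of rays for an arbitrary metric.
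\item Section~\ref{sec:lower} combines the last two results into a lower estimate for waves in $L_1$.
\item Sections~\ref{sec:damping} and~\ref{sec:sharp} contain the two main theorems.
\end{enumerate}

\section{Support function of the reachable sets}\label{sec:support}

The phase space consists of pairs $(F,f)\in L_2(M)\times\R$ such that $F$ has real mean. We use the scalar product
\[
 \langle(F,f),(\Phi,\phi)\rangle=\re\int_M F\overline\Phi+f\phi .
\]

\begin{proposition}\label{prop:support}
The sets $D(T)$ are closed, convex and symmetric, and they increase with $T$. Their support functions are
\begin{equation}\label{support}
 s_{D(T)}(\Phi,\phi)=\int_0^T\!\!\int_\omega|v|\D x\D t,\qquad v=\re e^{itP}\Phi+\phi t .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{system2}, the control $u$ leads from zero to
\[
 F=\int_0^Te^{-itP}u(T-t)\D t,\qquad f=\int_0^T t\int_M u(T-t)\D x\D t .
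\]
Hence $\langle(F,f),(\Phi,\phi)\rangle=\int_0^T\!\int_\omega u(T-t)v(t)\D x\D t$, which gives \eqref{support}. It also shows that $D(T)$ is a weakly continuous linear image of the weak$^*$-compact unit ball of $L_\infty$. Monotonicity follows by waiting at zero.
\end{proof}

Thus we have to estimate \eqref{support} from below. In what follows, the \emph{spectrum} of a function is the support of its Fourier transform, and the inequality $|w|\le L$ denotes a cube. The constants in $\lesssim$ may depend on all fixed parameters, but not on the large parameters $K$ and $\lambda$.

\section{Averages over straight tubes}\label{sec:tubes}

Let $Q$ range over a compact set of positive definite quadratic forms on $\R^{d-1}$. In this section and the next, $g$ is a bounded function of $w=(w',w_d)\in\R^d$ with spectrum in
\begin{equation}\label{parab}
 \{(\eta,\eta_d):\ |\eta|\le C,\ |\eta_d-Q(\eta)|\le CK^{-2}\}.
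\end{equation}
Fix $\vartheta\in C_0^\infty(\R^{d-1})$ with $\sum_{k\in\Z^{d-1}}\vartheta(\cdot-k)=1$, and put
\[
 g_k=\vartheta(KD_{w'}-k)g,\qquad S=\Big(\sum_k|g_k|^2\Big)^{1/2}.
\]
Only indices $|k|\lesssim K$ occur. The tube dual to the spectrum of $g_k$ is the unit ball of the norm
\[
 |w|_k=K^{-1}|w'+w_d\nabla Q(k/K)|+K^{-2}|w_d| .
\]
For $N>d$, let $m_k^N$ be the probability density proportional to $(1+|w|_k)^{-N}$. We write $m_k=m_k^{d+1}$.

We use two standard facts. The first is Peetre's inequality \cite[Chapter~1]{Tr}. If a bounded function $G$ has spectrum in a fixed ball, then for all $\gamma,N>0$
\begin{equation}\label{peetre0}
 |G(w-v)|^\gamma\lesssim(1+|v|)^N\big(|G|^\gamma*(1+|\cdot|)^{-N}\big)(w).
\end{equation}
After a modulation and a linear change of variables this gives
\begin{equation}\label{peetre}
 |g_k(w-v)|^\gamma\lesssim(1+|v|_k)^N\,(|g_k|^\gamma*m_k^N)(w).
\end{equation}
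The second is local orthogonality. Bessel's inequality on cubes of side $2\pi K$ shows that, for every $N$,
\begin{equation}\label{orth}
 S(w)^2\lesssim K^{1-d}\int_{\R^{d-1}}|g(w'-v,w_d)|^2(1+|v|/K)^{-N}\D v .
\end{equation}

The Kakeya theorem is needed in the following form. For every $\eps>0$ there is $q<\infty$ with the following property. If $\delta$-tubes $T_i$ in the unit ball of $\R^d$ have $\delta$-separated directions, and $E_i\subset T_i$ satisfy $|E_i|\ge\gamma|T_i|$, then
\begin{equation}\label{kakeya}
 \Big|\bigcup E_i\Big|\gtrsim\delta^\eps\gamma^q\sum|T_i| .
\end{equation}
This is due to C\'ordoba \cite{Co} for $d=2$, and to Wang and Zahl \cite[Theorem~1.2]{WZ} for $d=3$. The next lemma follows from it by Tao's projective transformation \cite{Tao}.

\begin{lemma}\label{lem:nikodym}
For every $\eps>0$ and every sufficiently large fixed $q$,
\[
 \int\max_k\,(G*m_k)^q\lesssim K^\eps\int G^q,\qquad G\ge0 .
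\]
\end{lemma}

\begin{proof}
Convolution with $m_k$ is dominated by the sum over $j\ge0$ of $2^{-j}$ times the average over $\{|w|_k\le2^j\}$. By scaling, it suffices to treat the maximal average $\mathcal N$ over centred $\delta$-tubes of unit length and bounded slope, where $\delta=1/K$.

Take $n$ points $x_i$ in the unit ball of the hyperplane $w_d=0$ that are $\delta$-separated. Suppose that each is the centre of a tube in which a set $E$ has density greater than $\gamma$. Half of this density remains after the layer $|w_d|<c\gamma$ is removed. On the rest of the tubes, the map $w\mapsto(w'/w_d,1/w_d)$ distorts distances by factors $\gamma^{\pm O(1)}$. It sends the axis through $x_i$ to a line of direction $(x_i,1)$. So for each $i$ the image of $E$ has density $\gtrsim\gamma^{O(1)}$ in some $\delta$-tube of this direction. A fraction $\gtrsim\gamma^{O(1)}$ of these tubes lie in one unit ball. By \eqref{kakeya},
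\[
 n\delta^{d-1}\lesssim\delta^{-\eps}\gamma^{-q_0}\,|E\cap\{|w|\le C\}|,\qquad q_0=q_0(\eps).
\]
Sum over unit balls and integrate over parallel hyperplanes. This gives $|\{\mathcal N1_E>\gamma\}|\lesssim\delta^{-\eps}\gamma^{-q_0}|E|$. Interpolation with the trivial $L_\infty$ bound proves the lemma for $q>q_0$.
\end{proof}

Put $\varrho=2(d+1)/(d-1)$ and $r=(d+1)/2$, so that $2/\varrho+1/r=1$. The decoupling theorem of Bourgain and Demeter \cite{BD} states that
\begin{equation}\label{BD}
 \Big\|\sum G_i\Big\|_\varrho^2\lesssim L^\eps\sum\|G_i\|_\varrho^2
\end{equation}
if the spectra of $G_i$ lie in boundedly overlapping caps of a bounded piece of the paraboloid, of size $O(1/L)$ and thickness $O(L^{-2})$. The next lemma is a version of refined decoupling \cite{GIOW} in its weighted form \cite{CIW,CLPY}. We include a proof, because we need this particular treatment of the tails.

\begin{lemma}\label{lem:weighted}
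For all $\eps>0$, $N>d$ and $G\ge0$,
\[
 \int|g|^2G\lesssim K^\eps\sum_k\int(|g_k|^2*m_k^N)\,(G^r*m_k^N)^{1/r}.
\]
\end{lemma}

\begin{proof}
Fix $N'>N\varrho/2+d$, then a large integer $n$, and put $L=\lceil K^{1/n}\rceil$. Group the indices $k$ into nested cubes $\sigma$ of sides $L^n,\dots,L,1$, and let $g_\sigma=\sum_{k\in\sigma}g_k$. Only $O(1)$ cubes of the largest size occur.

Let $\sigma$ have side at least $L$. Parabolic rescaling turns the spectrum of $g_\sigma$ into a cap of size $O(1)$, and the spectra of its children $g_{\sigma'}$ into caps as in \eqref{BD}. Let $e_\sigma$ be a fixed Schwartz function with compact spectrum, dilated to scale $L^2$ in the rescaled variables. Normalize it so that $u_\sigma=|e_\sigma|^\varrho$ is a probability density. Applying \eqref{BD} to the functions $g_{\sigma'}e_\sigma(w-\cdot)$, we get
\[
 (|g_\sigma|^\varrho*u_\sigma)^{2/\varrho}\lesssim L^{\eps/2}\sum_{\sigma'}(|g_{\sigma'}|^\varrho*u_\sigma)^{2/\varrho}.
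\]
By Minkowski's inequality this remains true when $u_\sigma$ is convolved with any probability density. By H\"older's inequality, any probability density $u$ also satisfies
\[
 \int G_1^{2/\varrho}G_2^{1/r}\le\int(G_1*u)^{2/\varrho}(G_2*u)^{1/r}.
\]
Use these two inequalities alternately, from the largest cubes down, and finish by convolving with $m_k^{N'}$. The result is
\[
 \int|g|^2G\lesssim K^{\eps/2}\sum_k\int(|g_k|^\varrho*U_k)^{2/\varrho}(G^r*U_k)^{1/r},
\]
where $U_k$ is the convolution of $m_k^{N'}$ with the $n$ densities $u_\sigma$, $\sigma\ni k$.

Each of these densities satisfies $\int(1+|v|_k)^{N'}u_\sigma(v)\D v\lesssim L^{2N'}$. By the triangle inequality so does their convolution. Hence $U_k\lesssim L^{2N'}m_k^{N'}$, and $L^{2N'}\lesssim K^{\eps/2}$ if $n$ is large. Finally, $(|g_k|^\varrho*m_k^{N'})^{2/\varrho}\lesssim|g_k|^2*m_k^N$ by \eqref{peetre}.
\end{proof}

\section{Square function in \texorpdfstring{$L_{2/3}$}{L 2/3}}\label{sec:square}

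\begin{proposition}\label{prop:square}
If $g$ is a Schwartz function with spectrum in \eqref{parab}, then for every $\eps>0$
\[
 \int S^{2/3}\lesssim K^\eps\int|g|^{2/3}.
\]
\end{proposition}

\begin{proof}
Write $p=2/3$, $X=\int S^p$ and $Y=\int|g|^p$. We may assume that $g\ne0$. Put $\eps_1=\eps/2$, and choose $q_1$ for $\eps_1$ by Lemma~\ref{lem:nikodym}. Then put $\eps_2=\eps_1/(4rq_1)$, and choose $q_2$ for $\eps_2$. Define
\[
 A_k=(S^{p/q_2}*m_k)^{q_2},\qquad B_k=(|g|^{p/q_1}*m_k)^{q_1},\qquad V_k=A_k+K^{\eps_1}B_k,\qquad V=\max_kV_k .
\]
Lemma~\ref{lem:nikodym} gives
\begin{equation}\label{intV}
 \int V\lesssim K^{\eps_2}X+K^{2\eps_1}Y .
\end{equation}
Under a translation by $v$, the functions $A_k,B_k,V_k$ change by at most a fixed power of $1+|v|_k$. Since $|v|_k\lesssim|v|/K$, the function $V$ changes by at most a fixed power of $1+C|v|/K$. Therefore H\"older's inequality and \eqref{orth} give
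\begin{equation}\label{X3}
 X^3\le\Big(\int V\Big)^2\int\frac{S^2}{V^2}\lesssim\Big(\int V\Big)^2\int\frac{|g|^2}{V^2}\le\Big(\int V\Big)^2\Big(Y+\int|g|^2G\Big),
\end{equation}
where $G=V^{-2}1_{\{|g|^p>V\}}$.

The set $\{|g|^p>V\}$ has small density in every tube. Precisely, for each $k$
\[
 G^r\le\Big(\frac{|g|^p}{K^{\eps_1}B_k}\Big)^{1/q_1}V_k^{-2r}.
\]
For large $N$, the slow variation of $B_k,V_k$ and the definition of $B_k$ give $G^r*m_k^N\lesssim K^{-\eps_1/q_1}V_k^{-2r}$. So by Lemma~\ref{lem:weighted}, used with $\eps_2$,
\[
 \int|g|^2G\lesssim K^{-3\eps_2}\sum_k\int(|g_k|^2*m_k^N)V_k^{-2}\lesssim K^{-3\eps_2}\sum_k\int|g_k|^2A_k^{-2}.
\]
Now take $\gamma=1/(2q_2+1)$ and write
\[
 |g_k|^{2\gamma}=(|g_k|^2S^{-2p})^\gamma\,(S^{p/q_2})^{1-\gamma}.
\]
By \eqref{peetre} and H\"older's inequality, $|g_k|^2\lesssim A_k^2\cdot\big((|g_k|^2S^{-2p})*m_k\big)$. Hence the last sum is $\lesssim\int S^{2-2p}=X$. Together with \eqref{intV} and \eqref{X3}, this yields
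\[
 X^3\lesssim(K^{\eps_2}X+K^{2\eps_1}Y)^2\,(Y+K^{-3\eps_2}X).
\]
If $X>K^{2\eps_1}Y$, the right side is $\lesssim K^{-\eps_2}X^3$. This is impossible for large $K$, since $0<X<\infty$.
\end{proof}

\begin{corollary}\label{cor:local}
Let $g$ be bounded, with spectrum in \eqref{parab}, and let $K^3\le L\le K^4$. Then for all $\eps,N>0$
\[
 \int_{|w|\le L}S^{2/3}\lesssim K^\eps\int_{|w|\le3L}|g|^{2/3}+K^{-N}\|g\|_\infty^{2/3}.
\]
\end{corollary}

\begin{proof}
Take a Schwartz function with compact spectrum, dilate it to scale $K^2$, and normalize it to have integral one. Let $\chi$ be its convolution with the indicator of $\{|w|\le2L\}$. Apply Proposition~\ref{prop:square} to $\chi g$, with a larger $C$ in \eqref{parab}. Up to errors smaller than any power of $K$, we have $(\chi g)_k=g_k$ for $|w|\le L$, and the region $|w|>3L$ contributes nothing.
\end{proof}

\section{Averages over curved planks}\label{sec:planks}

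We now pass to an arbitrary metric. Fix a nonzero covector at a point $y_*\in M$, and a point $z_*=(x_*,t_*)$ on the ray along which $e^{itP}$ carries it. By \cite[Proposition~25.3.3 and Theorem~29.1.1]{H}, coordinates $y$ near $y_*$ can be chosen as follows. The covector has direction $(0,\dots,0,1)$. For data microlocalized near it, and for $z=(x,t)$ near $z_*$, the operator $e^{itP}$ is given, up to a smoothing operator, by
\begin{equation}\label{FIO}
 \T\Phi(z)=\int e^{i\Theta(z,\xi)}b(z,\xi)\widehat\Phi(\xi)\D\xi .
\end{equation}
Here $b$ is an elliptic symbol of order zero, and $\Theta$ is homogeneous of degree one in $\xi$. Moreover,
\[
 \det\partial_x\partial_\xi\Theta\ne0,\qquad \partial_t\Theta=|d_x\Theta|_x ,
\]
where $|\cdot|_x$ is the Riemannian norm. The time $t_*$ need not be small.

Write $\xi=\xi_d(a,1)$ and $\psi(z,a)=\Theta(z,(a,1))$. For $y=(y',y_d)$ put
\[
 H(z,y,a)=\psi(z,a)-a\cdot y'-y_d .
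\]
The ray that starts at $y$ with covector $(a,1)$ is given by $H=\partial_aH=0$. For fixed $a$, the functions $(\psi,\partial_a\psi,t)$ are coordinates near $z_*$. Let $X_a$ be the field $\partial/\partial t$ of these coordinates, so that $X_a$ is tangent to the rays. With $\zeta(a)=d_x\psi(z,a)$, the equation for $\Theta$ gives
\[
 X_a\psi(\cdot,\tilde a)=|\zeta(\tilde a)|_x-\frac{\langle\zeta(a),\zeta(\tilde a)\rangle_x}{|\zeta(a)|_x}\gtrsim|\tilde a-a|^2 .
\]
Hence the quadratic form $Q_{z,a}=\frac12X_a\partial_a^2\psi$ is positive definite.

Fix small concentric balls $U'\Subset U$ around $z_*$. Then fix balls $Y'\Subset Y$ around $y_*$, a ball $A$ around $a=0$, and an interval $I$ around $t_*$. We take them so small that the rays with $y\in Y$ and $a\in A$ stay in a compact subset of $U'$ for $t\in I$. The set
\[
 \Pi_\sigma(y,a)=\{z:\ t\in I,\ |H|\le\sigma^2,\ |\partial_aH|\le\sigma\}
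\]
is a curved plank. For small $\sigma$ its volume is comparable to $\sigma^{d+1}$. Let $\chi\ge0$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For $G$ supported in $U$, put
\[
 \A_\sigma G(y,a)=\sigma^{-d-1}\int\chi\big(H/\sigma^2,\partial_aH/\sigma\big)G(z)\D z .
\]
The next estimate is an analogue for planks of the $L_2$ maximal theorem of Mockenhaupt, Seeger and Sogge \cite{MSS}.

\begin{proposition}\label{prop:planks}
For every $\eps>0$ and all $0<\sigma\le1$,
\[
 \int\sup_{a\in A}|\A_\sigma G(y,a)|^2\D y\lesssim\sigma^{2-d-\eps}\|G\|_2^2 .
\]
\end{proposition}

\begin{proof}
For a smooth amplitude $e(z,a)$ with compact support near $U$, put
\[
 R_aG(\mu,\nu)=\int e^{-i(\mu\psi(z,a)+\nu\cdot\partial_a\psi(z,a))}e(z,a)G(z)\D z .
\]
By Plancherel's theorem, the operators $R_a$ are uniformly bounded in $L_2$. We claim that for $\Lambda\ge1$
\begin{equation}\label{gain}
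 \int_{2A}\int_{\Lambda\le|\mu|^{1/2}+|\nu|\le2\Lambda}|R_aG|^2\D\mu\D\nu\D a\lesssim\Lambda^{\eps-1}\|G\|_2^2 .
\end{equation}

Split the shell into $O(1)$ parts $\Omega$, in each of which $\mu$ has constant sign and $\nu$ lies in a narrow cone. By complex conjugation we may assume that $\mu\ge0$. If $\mathbf n$ is the unit axis of the cone, then $Q_{z,a}(\nu,\mathbf n)\gtrsim|\nu|$ on $\Omega$. Let $\tilde a=a+\alpha\mathbf n$ with $\alpha>0$. The smooth functions $X_a\psi(\cdot,\tilde a)$ and $X_a\partial_a\psi(\cdot,\tilde a)$ are divisible by $\alpha^2$ and by $\alpha$ respectively, and
\[
 X_a(\mu\psi+\nu\cdot\partial_a\psi)(\cdot,\tilde a)=\mu\alpha^2Q_{z,a}(\mathbf n,\mathbf n)+2\alpha Q_{z,a}(\nu,\mathbf n)+O(\mu\alpha^3+|\nu|\alpha^2).
\]
Since $A$ is small, this is $\gtrsim\mu\alpha^2+|\nu|\alpha$. All further $X_a$-derivatives are $O(\mu\alpha^2+|\nu|\alpha)$. If $\alpha\ge\Lambda^{\eps-1}$, then $\mu\alpha^2+|\nu|\alpha\gtrsim\Lambda^\eps$. On the other hand, the phase of $R_a$ is constant along $X_a$. Integration by parts along $X_a$ therefore shows that the operator $1_\Omega R_aR_{\tilde a}^*1_\Omega$ has norm $O(\Lambda^{-N})$ for every $N$. The same is true of its adjoint. Schur's test on each line parallel to $\mathbf n$ now proves \eqref{gain}.

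The difference $\A_\sigma-\A_{2\sigma}$ has the same form as $\A_\sigma$, with $\chi$ replaced by a function $\tilde\chi(w_0,w')$ of integral zero. Applying $\sigma\partial_{a_j}$ replaces $\tilde\chi$ by
\[
 w'_j\,\partial_{w_0}\tilde\chi+\sum_l(\partial_{a_j}\partial_{a_l}\psi)\,\partial_{w'_l}\tilde\chi .
\]
Thus every derivative $(\sigma\partial_a)^\beta(\A_\sigma-\A_{2\sigma})G$ is a finite sum of similar expressions, each with a smooth amplitude $e$ and some $\tilde\chi\in C_0^\infty$ of integral zero.

Take the Fourier transform of such an expression in the variables $(a\cdot y'+y_d,y')$. It equals $R_aG$ times a factor that is $O(\min(\sigma\Lambda,1))$ on the shell in \eqref{gain}, and $O(\sigma)$ for $|\mu|^{1/2}+|\nu|\le1$. So the squared norm of the expression in $L_2(\D y\D a)$ is at most a constant times
\[
 \sum_{\Lambda=1,2,4,\dots}\min(\sigma\Lambda,1)^2\Lambda^{\eps-1}\|G\|_2^2\lesssim\sigma^{1-\eps}\|G\|_2^2 .
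\]
The Sobolev inequality on balls of radius $c\sigma$ in $a$ bounds the squared supremum at the cost of a factor $\sigma^{1-d}$. This proves the estimate for $\A_\sigma-\A_{2\sigma}$. It remains to sum over dyadic scales, the case $\sigma\ge1/2$ being trivial.
\end{proof}

\section{Lower estimate of a wave in \texorpdfstring{$L_1$}{L1}}\label{sec:lower}

On a suitable box, the operator \eqref{FIO} differs from a translation invariant one by a small amplitude. Freezing coefficients in this way, between close scales, is the method of Beltran, Hickman and Sogge \cite{BHS}. We need the comparison in both directions and for exponents below one.

\begin{lemma}\label{lem:freeze}
Let $0<p\le1$ and $K^2\le L\le K^9$. For $w\in\R^d$, let
\[
 g(w)=\int e^{iw\cdot\zeta}G(\zeta)\D\zeta,\qquad \tilde g(w)=\int e^{iw\cdot\zeta}(1+e(w,\zeta))G(\zeta)\D\zeta ,
\]
where $G$ is supported in a fixed compact set. Suppose that $e$ and all its $\zeta$-derivatives are $O(1/K)$ for $|w|\le2L$ and $\zeta$ in a fixed neighborhood of this set. Then for every $N$
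\[
 \int_{|w|\le L}|\tilde g|^p\lesssim\int_{|w|\le2L}|g|^p+K^{-N}\|g\|_\infty^p,\qquad
 \int_{|w|\le L}|g|^p\lesssim\int_{|w|\le2L}|\tilde g|^p+K^{-N}\|g\|_\infty^p .
\]
\end{lemma}

\begin{proof}
The difference $\tilde g(w)-g(w)$ is the integral of $g(w-v)$ against a kernel that is $O(K^{-1}(1+|v|)^{-N})$ for every $N$. So \eqref{peetre0} gives
\[
 |\tilde g-g|^p\lesssim K^{-p}\,|g|^p*(1+|\cdot|)^{-N}
\]
for every $N$. This proves the first inequality. For $l\le2L$, it also gives
\[
 \int_{|w|\le l}|g|^p\le\int_{|w|\le l}|\tilde g|^p+CK^{-p}\int_{|w|\le l+K}|g|^p+CK^{-N}\|g\|_\infty^p .
\]
Starting from $l=L$, a bounded number of iterations proves the second.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\in\{2,3\}$ and $s>(d-2)/4$. Suppose that $\Phi\in L_2(\R^d)$ has spectrum in
\[
 \{\xi_d(a,1):\ a\in\tfrac12A,\ \lambda/C\le\xi_d\le C\lambda\}.
\]
Then for every $N$
\[
 \|\Phi\|_{L_1(Y')}\lesssim\lambda^s\|\T\Phi\|_{L_1(U)}+\lambda^{-N}\|\Phi\|_2 .
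\]
\end{theorem}

\begin{proof}
Let $\|\Phi\|_2\le1$ and let $\lambda$ be large. Fix an integer $J\ge5$, and put
\[
 K=\lambda^{1/(2J+15)},\qquad \alpha_j=K^{-4-j}\quad(0\le j\le J),\qquad\text{so that}\qquad \lambda\alpha_J^2=K^7 .
\]
Below, $K^C$ denotes powers whose exponent depends only on $d$. Such factors are harmless, since $J$ may be taken as large as we wish. Fix balls $U\Supset U_{-1}\Supset U_0\Supset\dots\Supset U_J\Supset U'$.

\medskip
\emph{Step 1. Initial localization.} Split $\Phi$ into $O(K^{4d})$ pieces $m(D)\Phi$, where each $m$ is a bump function on a ball of radius $\lambda K^{-4}$. We claim that
\[
 \|\T m(D)\Phi\|_{L_1(U_{-1})}\lesssim\|\T\Phi\|_{L_1(U)}+\negl .
\]
Fix $(x_0,t)$ and put $w=\lambda(x-x_0)$, $\zeta=\lambda^{-1}\partial_x\Theta(x_0,t,\xi)$. For $|w|\lesssim K^5$, both waves have the form $\tilde g$ of Lemma~\ref{lem:freeze}. The corresponding functions $g$ are related by convolution with a kernel of bounded $L_1$-norm, which decays rapidly at scale $K^4$. Apply the lemma with $p=1$ and integrate over $(x_0,t)$. This proves the claim.

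So we may assume that $\Phi$ is one such piece, and we have to bound it by $\|\T\Phi\|_{L_1(U_{-1})}$. After changing $\lambda$ by a bounded factor, the ratio $\rho=\xi_d/\lambda$ is $1+O(K^{-4})$ on its spectrum.

\medskip
\emph{Step 2. The tree of pieces and their boxes.} A piece $\Phi_\tau$ of generation $j$ will have a centre $c=c_\tau\in A$ such that
\[
 \eta=\frac{\xi'-c\,\xi_d}{\lambda\alpha_j}=O(1)
\]
on its spectrum. The only piece of generation zero is $\Phi$. The children of $\Phi_\tau$ are obtained by the multipliers $\vartheta(K\eta-k)$ and have centres $c+\alpha_{j+1}k$. The variable $\eta$ of a child is $K\eta-k\rho$, which is again $O(1)$. The pieces of each generation add up to $\Phi$. At each level a given frequency leaves $O(1)$ choices of $k$. Hence the regions $\{|\rho-1|\le1/2,\ |\eta|\le C\}$ of one generation overlap boundedly. Put $\Psi_\tau=\T\Phi_\tau$.

Given $\tau$ and $z_0=(x_0,t_0)$, write $\alpha=\alpha_j$ and introduce the coordinates $w=(w_0,w',w_d)$ by
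\[
 w_0=\lambda\big(\psi(z,c)-\psi(z_0,c)\big),\qquad w'=\lambda\alpha\big(\partial_a\psi(z,c)-\partial_a\psi(z_0,c)\big),\qquad w_d=\lambda\alpha^2(t-t_0).
\]
Since $\Theta(z,\xi)=\lambda\rho\,\psi(z,c+\alpha\eta/\rho)$, Taylor's formula gives
\begin{equation}\label{taylor}
 \Theta(z,\xi)=\lambda\rho\,\psi(z,c)+\lambda\alpha\,\eta\cdot\partial_a\psi(z,c)+\lambda\alpha^2\mathcal R(z,\rho,\eta).
\end{equation}
Here $\mathcal R=\frac1{2\rho}\partial_a^2\psi(z,c)(\eta,\eta)+O(\alpha)$, together with all derivatives. Consequently, with $Q=Q_{z_0,c}$,
\begin{equation}\label{phase}
 \Theta(z,\xi)-\Theta(z_0,\xi)=\rho w_0+\eta\cdot w'+\frac{w_dQ(\eta)}{\rho}+O\Big(\alpha|w|+\frac{w_d^2}{\lambda\alpha^2}\Big).
\end{equation}
All $(\rho,\eta)$-derivatives of the remainder obey the same bound. For $|w|\lesssim K^3$ it is $O(1/K)$.

For a constant $R$, let $B_\tau(z_0,R)$ be the box $|w|\le RK^3$, and let $\langle G\rangle_{\tau,R}(z_0)$ be the mean of $G$ over it. These boxes have diameter $O(K^{-4})$, and their volumes are comparable for different $z_0$. The relation $z\in B_\tau(z_0,R)$ is symmetric in $z$ and $z_0$. For a child $\tau'$ of $\tau$, formula \eqref{phase} and its $\eta$-gradient at $\rho=1$, $\eta=k/K$ show that
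\begin{equation}\label{nested}
 B_\tau(z_0,R)\subset B_{\tau'}(z_0,CR).
\end{equation}

\medskip
\emph{Step 3. Reverse decoupling on one box.} We claim that
\begin{equation}\label{reverse}
 \sum_{\tau'}\langle|\Psi_{\tau'}|^{2/3}\rangle_{\tau,1}^3\lesssim K^{1/J}\langle|\Psi_\tau|^{2/3}\rangle_{\tau,12}^3+\negl ,
\end{equation}
where the sum runs over the children of $\tau$. Put
\begin{equation}\label{model}
 g(w)=\int e^{i(\rho w_0+\eta\cdot w'+w_dQ(\eta)/\rho)}\,e^{i\Theta(z_0,\xi)}b(z_0,\xi)\widehat\Phi_\tau(\xi)\D\xi .
\end{equation}
Fix $w_d$. By \eqref{phase} and the ellipticity of $b$, the functions $g$ and $\Psi_\tau$ of $(w_0,w')$ are related as in Lemma~\ref{lem:freeze}, with $\zeta=(\rho,\eta)$. So are $g_k=\vartheta(KD_{w'}-k)g$ and the corresponding child $\Psi_{\tau'}$. If we fix $w_0$ instead, then $g$ has spectrum in \eqref{parab}, because $\rho=1+O(K^{-4})$.

Apply Corollary~\ref{cor:local} with $L=2K^3$ and integrate over $w_0$. By the reverse triangle inequality in $L_{1/3}$,
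\[
 \sum_k\Big(\int_{|w|\le2K^3}|g_k|^{2/3}\Big)^3\le\Big(\int_{|w|\le2K^3}S^{2/3}\Big)^3\lesssim K^{1/J}\Big(\int_{|w|\le6K^3}|g|^{2/3}\Big)^3+\negl .
\]
Lemma~\ref{lem:freeze}, used on both sides, gives \eqref{reverse}.

\medskip
\emph{Step 4. Iteration.} Fix a large $N_0$. Put $W=|\T\Phi|+\lambda^{-N_0}$ in $U_{-1}$ and $W=0$ elsewhere. For $\tau$ of generation $j$ define
\[
 E_\tau=\int_{U_j}\frac{\langle|\Psi_\tau|^{2/3}\rangle_{\tau,12}^3}{\langle\sqrt W\rangle_{\tau,R_j}^2}\D z ,
\]
where $R_0=12$ and the constants $R_j$ are chosen below. We will use H\"older's inequality in the following form, valid for any mean $\langle\cdot\rangle$:
\begin{equation}\label{jensen}
 \langle G_1\rangle^3/\langle G_2\rangle^2\le\langle G_1^3/G_2^2\rangle .
\end{equation}
In generation zero it gives $E_\tau\lesssim\int_{U_{-1}}|\T\Phi|^2/W\le\int W$.

Let $\tau'$ be a child of $\tau$. By \eqref{nested} and Fubini's theorem, there are constants $R$ and $R_{j+1}$ such that for all $G\ge0$
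\[
 \langle G\rangle_{\tau',12}\lesssim\big\langle\langle G\rangle_{\tau,1}\big\rangle_{\tau',R},\qquad
 \big\langle\langle G\rangle_{\tau,R_j}\big\rangle_{\tau',R}\lesssim\langle G\rangle_{\tau',R_{j+1}} .
\]
Applying \eqref{jensen} to the mean $\langle\cdot\rangle_{\tau',R}$ and integrating, we get
\[
 E_{\tau'}\lesssim\int_{U_j}\frac{\langle|\Psi_{\tau'}|^{2/3}\rangle_{\tau,1}^3}{\langle\sqrt W\rangle_{\tau,R_j}^2}\D z .
\]
The denominator is at least $\lambda^{-N_0}$. So \eqref{reverse} gives $\sum_{\tau'}E_{\tau'}\lesssim K^{1/J}E_\tau+\negl$. The number of pieces is polynomial in $\lambda$, and $\int W\gtrsim\lambda^{-N_0}$. Hence the pieces $\theta$ of the last generation satisfy
\begin{equation}\label{sumE}
 \sum_\theta E_\theta\lesssim K\int W .
\end{equation}

\medskip
\emph{Step 5. Return to the initial instant.} Let $y\in Y$, and let $z_0$ lie on the ray of $(y,c_\theta)$, with $t_0\in I$. By \eqref{taylor},
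\[
 \Theta(z_0,\xi)=y\cdot\xi+\lambda\alpha_J^2\,\mathcal R(z_0,\rho,\eta),\qquad \lambda\alpha_J^2\lesssim K^7 .
\]
So $\Phi_\theta(y)$ is the integral of the function \eqref{model} over $\{w_d=0\}$ against a bounded kernel that decays rapidly at scale $K^7$. The part with $|w|>K^8$ is $\negl$. For $w_d=0$ and $|w|\lesssim K^8$, the remainder in \eqref{phase} is still $O(1/K)$, since $J\ge5$. By \eqref{peetre0} and Lemma~\ref{lem:freeze},
\[
 |\Phi_\theta(y)|^{2/3}\lesssim K^C\int_{w_d=0,\ |w|\le4K^8}|\Psi_\theta|^{2/3}\D w_0\D w'+\negl .
\]
Put $\sigma=K^6\lambda^{-1/2}$ and $\Pi=\Pi_\sigma(y,c_\theta)$. The widths of this plank in the variables $w_0$ and $w'$ are comparable to $K^{12}$ and $K^{19/2}$. Integrate the last inequality over $t_0$ in the middle half of $I$, and use Fubini's theorem. Denoting the mean over $\Pi$ by $\langle\cdot\rangle_\Pi$, we obtain
\[
 |\Phi_\theta(y)|^{2/3}\lesssim K^C\big\langle\langle|\Psi_\theta|^{2/3}\rangle_{\theta,12}\big\rangle_\Pi+\negl .
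\]
Fubini's theorem also gives
\[
 \big\langle\langle\sqrt W\rangle_{\theta,R_J}\big\rangle_\Pi^2\lesssim V_\theta(y),\qquad\text{where}\quad V_\theta(y)=\big(\A_{2\sigma}\sqrt W(y,c_\theta)\big)^2 .
\]
Apply \eqref{jensen} to $\langle\cdot\rangle_\Pi$ and integrate over $y$. A given $z$ lies in $\Pi$ for a set of $y$ of measure $O(\sigma^{d+1})$. Thus \eqref{sumE} implies
\begin{equation}\label{data}
 \sum_\theta\int_Y\frac{|\Phi_\theta|^2}{V_\theta}\lesssim K^C\int W .
\end{equation}

\medskip
\emph{Step 6. Summation of the pieces.} On $Y$ we have $\lambda^{-N_0}\lesssim V_\theta\lesssim\lambda^d$. So the sets
\[
 Y_{\theta,n}=\{y\in Y:\ 2^n\le V_\theta(y)<2^{n+1}\}
\]
are empty except for $O(\log\lambda)$ values of $n$. Let $\widehat\kappa_\theta$ be a fixed bump function of $(\rho,\eta)$ that equals one on the spectrum of $\Phi_\theta$. Put
\[
 \Phi^n=\sum_\theta\kappa_\theta*(1_{Y_{\theta,n}}\Phi_\theta).
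\]
The kernel $\kappa_\theta(v)$ is $\negl$, with rapid decay, outside the plate $|c_\theta\cdot v'+v_d|\le\sigma^2$, $|v'|\le\sigma$. It follows that $\Phi=\sum_n\Phi^n+\negl$ on $Y'$. It also follows that $\Phi^n=\negl$ outside the set
\[
 Z_n=\Big\{y:\ \sup_{a\in A}\big(\A_{8\sigma}\sqrt W(y,a)\big)^2\ge c\,2^n\Big\},
\]
where $c>0$ is a small constant. Proposition~\ref{prop:planks} bounds the measure of $Z_n$. Plancherel's theorem, bounded overlap and \eqref{data} bound the norm of $\Phi^n$. Namely,
\[
 |Z_n|\lesssim2^{-n}K\lambda^{(d-2)/2}\int W,\qquad \|\Phi^n\|_2^2\lesssim2^nK^C\int W .
\]
By the Cauchy--Schwarz inequality,
\[
 \|\Phi\|_{L_1(Y')}\lesssim K^C\lambda^{(d-2)/4}\log\lambda\int W .
\]
It remains to take $J$ and $N_0$ large.
\end{proof}

\section{States that admit complete damping}\label{sec:damping}

\begin{theorem}\label{thm:damping}
Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\in\{2,3\}$. Let the open set $\omega$ satisfy the geometric control condition in time $T_0$, and let $(d-2)/4<s<1$. Then there is $c>0$ such that
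\[
 \|F\|_{C^s}+|f|\le c\quad\Longrightarrow\quad(F,f)\in D(T_0).
\]
Moreover, every state in $C^{1+s}\times C^s$, whatever its size, admits complete damping.
\end{theorem}

\begin{proof}
Fix $s'$ with $(d-2)/4<s'<s$. Let $\beta\in C_0^\infty(1/2,2)$ generate a dyadic partition of unity, and put $\Phi_\lambda=\beta(P/\lambda)\Phi$.

Every ray meets $\omega\times(0,T_0)$. So for each covector we may carry out the construction of Section~\ref{sec:planks} with $U\Subset\omega\times(0,T_0)$. By compactness, the identity is a finite sum of pseudodifferential operators $B_j$ of order zero, each microlocalized in a neighborhood where \eqref{FIO} holds. We take the kernel of $B_j$ to be supported in the corresponding $Y'\times Y'$. Up to an error $\negl\|\Phi_\lambda\|_2$, the function $B_j\Phi_\lambda$ satisfies the spectral condition of Theorem~\ref{thm:lower}.

By Egorov's theorem, $e^{itP}B_j=B_j(t)e^{itP}$ with $B_j(t)$ of order zero. On frequencies of order $\lambda$, the operator $B_j(t)$ acts by a kernel that is $O(\lambda^d(1+\lambda\operatorname{dist})^{-N})$ for every $N$. Hence Theorem~\ref{thm:lower} gives
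\[
 \|\Phi_\lambda\|_{L_1(M)}\lesssim\lambda^{s'}\|e^{itP}\Phi_\lambda\|_{L_1(\omega\times I_0)}+\lambda^{-N}\|\Phi_\lambda\|_2
\]
for a compact interval $I_0\subset(0,T_0)$ and every $N$.

Let $v$ be as in \eqref{support}, and write $\|v\|$ for its norm in $L_1(\omega\times(0,T_0))$. We have $e^{itP}\Phi_\lambda=2\beta(D_t/\lambda)v$. Cut the kernel of this convolution in time smoothly to a small fixed interval around zero. The Fourier transform of the discarded part, and its derivative, are $O(\lambda^{-N}(1+|\tau|)^{-N})$ for every $N$. Therefore
\begin{equation}\label{obs}
 \|\Phi_\lambda\|_{L_1(M)}\lesssim\lambda^{s'}\|v\|+\lambda^{-N}\big(\|\Phi\|_{H^{-4}}+|\phi|\big),\qquad\lambda\ge1 .
\end{equation}

We remove the last term by the compactness and uniqueness argument of \cite{BLR}. We claim that
\begin{equation}\label{low}
 \|\Phi\|_{H^{-4}}+|\phi|\lesssim\|v\| .
\end{equation}
Since $d/2+s'<3$, Bernstein's inequality and \eqref{obs} give
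\[
 \|\Phi\|_{H^{-3}}\lesssim\|v\|+\|\Phi\|_{H^{-4}}+|\phi| .
\]
If \eqref{low} fails, compactness produces a nonzero pair in $H^{-4}\times\R$ whose wave $v$ vanishes in $\omega\times(0,T_0)$. The derivation of \eqref{obs} applies to all such pairs. It shows that they are smooth and form a finite dimensional space. The corresponding space of waves is invariant under $\partial_t$. Its complexification therefore contains a wave $e^{\mu t}v_0(x)$, where $v_0$ is a nonzero eigenfunction of $\Delta$ vanishing in $\omega$. This contradicts unique continuation and proves \eqref{low}.

The part of $F$ at frequencies of order $\lambda$ has uniform norm $O(\lambda^{-s}\|F\|_{C^s})$. Sum \eqref{obs} over dyadic $\lambda$, and use \eqref{low} for the error terms and the lowest modes. We get
\[
 \langle(F,f),(\Phi,\phi)\rangle\lesssim\big(\|F\|_{C^s}+|f|\big)\,s_{D(T_0)}(\Phi,\phi).
\]
By Proposition~\ref{prop:support}, this proves the first assertion.

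Now let $F\in C^s$ and $f\in\R$ be arbitrary. Write $F=m+F_0+F_1$, where $m$ is the mean of $F$, the function $F_0$ is a finite sum of nonconstant eigenfunctions, and $F_1$ is small in $C^{s'}$. By the first assertion for $s'$, we may assume that $(F_1,0)\in\frac12D(T_0)$. For large $n$, choose real numbers $m_0,\dots,m_{n-1}$ of size $O(1/n)$, affine in the index, such that
\[
 \sum_km_k=m,\qquad T_0\operatorname{vol}(M)\sum_kk\,m_k=f .
\]
If $n$ is large enough, all the states $(m_k+n^{-1}e^{ikT_0P}F_0,\,0)$ lie in $\frac12D(T_0)$. Apply the corresponding controls one after another, so that the $k$-th ends at time $(n-k)T_0$. By linearity they lead from zero to $(m+F_0,f)$ at time $nT_0$. Thus
\[
 (F,f)\in\tfrac12D(nT_0)+\tfrac12D(T_0)\subset D(nT_0).
\]
Time reversal completes the proof.
\end{proof}

\section{Sharpness of the exponents}\label{sec:sharp}

All reachable states have $h_t\in L_2$, and no H\"older--Zygmund class of negative order is contained in $L_2$. So for $d=2$ the exponent $0$ cannot be lowered on any surface. For $d=3$ we use a localized version of the metric of Minicozzi and Sogge \cite{MS}.

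\begin{theorem}\label{thm:sharp}
Let $M=\R^3/2\pi\Z^3$ and $0<r_0<1$, and let $\omega$ be the complement of the ball of radius $r_0$ around the origin, the ball being closed. There are smooth metrics on $M$, flat in $\omega$ and arbitrarily close to the flat metric in $C^\infty$, with the following properties. The set $\omega$ satisfies the geometric control condition, and for some $g\in\bigcap_{0<s<1/4}C^s$ the state $(h,h_t)=(0,g)$ does not admit complete damping.
\end{theorem}

\begin{proof}
Take a small function $a\in C_0^\infty(-r_0/2,r_0/2)$ with $a(0)>0$. Take a smooth $\chi(x_2,x_3)$ that is supported in the disc of radius $r_0/2$ and equals one in the disc of radius $r_0/4$. Define the metric on covectors by
\[
 \xi_1^2+\xi_2^2+\xi_3^2+2a'(x_1)\chi(x_2,x_3)\,\xi_2\xi_3 .
\]
If $a$ is small, the function $x_1^2+x_2^2+x_3^2$ is uniformly convex along geodesics in the ball. So they leave the ball in a bounded time, and the geometric control condition holds.

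In the cylinder $x_2^2+x_3^2<r_0^2/16$, Hamilton's equations have solutions with the constant covector $(1,\varkappa,0)$. Along them $\D x_2/\D x_1=\varkappa$ and $\D x_3/\D x_1=\varkappa a'(x_1)$. Thus the curves
\begin{equation}\label{curves}
 x_2=\varkappa x_1+\mathrm{const},\qquad x_3=\varkappa\,a(x_1)
\end{equation}
are geodesics. Every point $x$ near the origin lies on one of them, with $\varkappa(x)=x_3/a(x_1)$.

Fix $T$. If $x$ belongs to a sufficiently small ball $B_T$ around the origin, its geodesic stays in the cylinder for $|t|\le T$. A point of the cylinder where $a(x_1)\ne0$ does not belong to $\omega$. Hence these geodesics, which fill $B_T$, meet $\omega$ only in the plane $x_3=0$.

Put $\delta=\lambda^{-1/2}$. Take a nonzero real $b\in C_0^\infty$ supported in the ball of radius $1/2$, and define
\[
 \Phi(x)=\sum_{y\in\delta\Z^3\cap B_T}b\Big(\frac{x-y}{\delta}\Big)e^{i\lambda(x_1+\varkappa(y)x_2)} .
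\]
The summands have disjoint supports, so for large $\lambda$
\[
 \|\Phi\|_2\lesssim1,\qquad\|\re\Phi\|_2\gtrsim1,\qquad\|\Phi\|_{C^s}\lesssim\lambda^s .
\]
The mean of $\Phi$ is $\negl$, and we subtract it.

Each summand is a coherent state. For $|t|\le T$ and any $\eps>0$, its image under $e^{itP}$ is $\negl$ outside the $\lambda^\eps\delta$-neighborhood of its geodesic \eqref{curves}; see \cite{CR}. Therefore, in $\omega$, the wave $e^{itP}\Phi$ is $\negl$ outside the layer $|x_3|\lesssim\lambda^\eps\delta$. By conservation of the $L_2$-norm and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
 s_{D(T)}(\Phi,0)\lesssim\lambda^{\eps-1/4}.
\end{equation}

The state $(h,h_t)=(0,g)$ corresponds to $(F,f)=(g,0)$. Suppose that it admits complete damping for every real $g$ in the Fr\'echet space $\bigcap_{0<s<1/4}C^s$. Then the closed convex symmetric sets $\{g:(g,0)\in D(T)\}$, $T=1,2,\dots$, cover this space. By Baire's theorem one of them is a neighborhood of zero. So for some $T$, some $s<1/4$ and some $c>0$, we have $(c\lambda^{-s}\re\Phi,0)\in D(T)$ for all large $\lambda$. Pairing with $(\Phi,0)$ and using \eqref{small}, we get $\lambda^{-s}\lesssim\lambda^{\eps-1/4}$. This is false for $\eps<1/4-s$.
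\end{proof}

\begin{remark}
The example gives the mechanical meaning of the exponent. A wave of frequency $\lambda$ and unit amplitude fills a piece of the inhomogeneity. It reaches the load only inside a layer of thickness about $\lambda^{-1/2}$, where its mean square amplitude has grown by the factor $\lambda^{1/2}$, and hence its amplitude by $\lambda^{1/4}$. By Theorem~\ref{thm:damping}, no smooth closed three-dimensional medium satisfying the geometric control condition can force a larger power of $\lambda$.
\end{remark}

\end{document}
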